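# ASYMPTOTICALLY MINIMAX ESTIMATION OF THE RECIPROCAL OF THE DENSITY QUANTILE FUNCTION AT A POINT OVER CONVEX SMOOTHNESS CLASSES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The quantile density $q=1/f(F^{-1})$ is estimated at a fixed point $p$ under relative squared error, with no assumption on the tails of $F$. Suppose that, on an interval around $p$, $\log q$ belongs to a known compact convex subset of $C^1$ on which evaluation at $p$ is not Lipschitz for the $L^2$ norm. We show that the minimax risk among all estimators is asymptotically equal, constant included, to that of estimating a function from the same set at $p$ in Gaussian white noise. For analytic and Gevrey classes the risk is found in closed form and is attained by a truncated product of powers of spacings. The equality can fail if compactness is weakened to boundedness, or if the condition on evaluation at $p$ is dropped.

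*AMS 2020 Subject Classification:* 62G05, 62G20, 62G30, 62C20.

*Keywords:* quantile density function, sparsity function, minimax risk, spacings, white noise, order statistics.

## 1. Introduction

Parzen (1979) made the density quantile function $f(F^{-1})$ and its reciprocal $q$ basic tools of data analysis. Babu (1986) estimated $q(p)$ by a linear combination of order statistics. He assumed that $F$ has $k\ge2$ continuous derivatives near $F^{-1}(p)$, a positive density there, and a finite second moment. His main theorem expands the relative mean square error and gives $(\sigma^2+o(1))n^{-2\beta}$ for his preferred estimator, where $\beta=(k-1)/(2k-1)$ and $\sigma^2$ depends on the weight function. His efficiency statement compares the truncations of that one weight function. It leaves open how small the error of an arbitrary estimator can be.

Later work has also concentrated on particular families of estimators. Falk (1986), Welsh (1988), Jones (1992) and Franguridi (2022) treat kernels, and Welsh obtains mean square efficiency for an adaptive kernel estimator. Chesneau, Dewan and Doosti (2016) treat wavelets. Jacobsen and Neumeyer (2026) prove asymptotic normality for local polynomials. We know of no earlier determination of the exact asymptotic minimax risk for $q(p)$ over a nonparametric class.

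We determine it, in terms of a Gaussian risk, for every compact convex class of functions $\log q$ in $C^1$ for which the Gaussian rate is slower than the parametric one. Each distribution in Babu's theorem, for each $k\ge 2$, belongs to such a class, and no moment condition is needed. Theorem 1 is a risk expansion for general weights, and it yields Babu's limit, for a modified estimator, under arbitrary tails. Theorem 2 is the minimax theorem. Theorem 3 gives explicit constants and efficient estimators for analytic and Gevrey classes. Theorem 4 shows that two of the hypotheses are needed. The class is taken as known throughout.

The form of the estimator comes from the following observation. The spacing of order statistics over a short block around $u$, divided by the length of the block, estimates $q(u)$ (Bloch and Gastwirth, 1968). Its logarithm, used by Vasicek (1976) to estimate entropy, behaves like

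$$g(u)+n^{-1/2}\{\text{white noise}+g'(u)\times\text{Brownian bridge}+\text{a random constant}\},\qquad g=\log q .$$

The last two terms are correlated with the white noise and carry the same factor $n^{-1/2}$, so they cannot simply be discarded. We show that they lie close to a space of fixed finite dimension, where they can be hidden by a random perturbation too small to affect the risk. For the lower bound we alter a least favourable prior in finitely many directions, so that the quantile function is known to within a small multiple of $n^{-1/2}$.

The Gaussian theory that we use is due to Ibragimov and Khasminskii (1984), Donoho and Liu (1991) and Donoho (1994). Localization by a preliminary observation and smoothing by added noise are familiar from Le Cam (1986) and Nussbaum (1996), and Nussbaum's theorem enters our lower bound. Gaussian constants of the kind in Theorem 3 go back to Golubev, Levit and Tsybakov (1996), Lepski and Levit (1998) and Artiles and Levit (2003). What is new in that theorem is their validity for the quantile problem.

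## 2. Preliminaries

Let $0<p_0<p<p_1<1$, $J=[p_0,p_1]$ and $\tau=n^{-1/2}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(J)$, and $|Z|_\nu=(E|Z|^\nu)^{1/\nu}$ for $\nu\geq2$.

Given $\mathcal G\subset C^1(J)$, let $\mathcal F$ consist of all distribution functions $F$ such that, for some $g\in\mathcal G$,

$$F^{-1}(u)=F^{-1}(p)+\int_p^u e^{g(t)}\,dt,\qquad u\in J. \tag{1}$$

Thus $q(p)=e^{g(p)}$, and $F^{-1}$ is unrestricted outside $J$. For an estimator $T$ based on a sample $X_1,\dots,X_n$ from $F$, put

$$R(T,F)=E\big(Tf(F^{-1}(p))-1\big)^2,\qquad R_n=\inf_T\sup_{F\in\mathcal F}R(T,F).$$

Except in Theorem 4(b), $\mathcal G$ is compact in $C^1(J)$. Let $M$ bound $|g|$ and $|g'|$ on $\mathcal G$, and put

$$\mu(t)=t+\sup\{|g'(u)-g'(u')|:\ g\in\mathcal G,\ |u-u'|\le t\}.$$

Then $\mu(0+)=0$ and $\mu(xt)\le(1+x)\mu(t)$. The symbol $\ll$ denotes an inequality up to a constant free of $n$ and $F$. All error terms are uniform in $F\in\mathcal F$.

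We compare our problem with the estimation of $g(p)$ from

$$dY(u)=g(u)\,du+\tau\,dW(u),\qquad u\in J,\quad g\in\mathcal G. \tag{2}$$

We regard $Y$ and the white noise $W$ as linear processes indexed by $L^2(J)$, and call $\tau$ the noise level. Let $r_n$ be the minimax mean square error in (2). Let $a_n$ be the same quantity for affine estimators $c+\int K\,dY$. Such an estimator has variance $\|K\|^2/n$ and bias

$$B(g)=c+\langle K,g\rangle-g(p).$$

A local average over an interval of length $n^{-1/3}$ shows that $a_n\ll n^{-2/3}$. For convex $\mathcal G$, Donoho (1994) gives

$$a_n=\sup_{g,\tilde g\in\mathcal G}\frac{(g(p)-\tilde g(p))^2}{4+n\|g-\tilde g\|^2},\qquad 0.8\,a_n\le r_n\le a_n. \tag{3}$$

Hence, for convex $\mathcal G$, $nr_n\to\infty$ if and only if

$$(H):\qquad \sup\{|g(p)-\tilde g(p)|/\|g-\tilde g\|:\ g,\tilde g\in\mathcal G,\ g\ne\tilde g\}=\infty .$$

The minimax risk for the mean of $N(\theta,1)$, $|\theta|\le t$, tends to $1$ as $t\to\infty$. So, if $\mathcal G$ contains the segment from $-g_n$ to $g_n$ and $n\|g_n\|^2\to\infty$, then

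$$r_n\ge(1+o(1))\,g_n(p)^2/(n\|g_n\|^2). \tag{4}$$

To define the estimators, choose an integer $\ell=\ell_n$, with $w=\ell/n$, such that for large $n$

$$\sqrt n\le\ell\le\sqrt n\log n,\qquad w\mu(w)=o(\tau). \tag{5}$$

The choice $\ell=\lceil\sqrt n\rceil$ always satisfies (5). So does any $\ell$ for which $\ell/\sqrt n\to\infty$ slowly enough.

Put $\eta=n^{-2/5}$, and let $i_0<\dots<i_m$ be the multiples of $\ell$ in $[n(p_0+\eta),n(p_1-\eta)]$. The block $I_j=(i_{j-1}/n,i_j/n]$ has length $w$, and we denote its midpoint by $x_j$. Let $\mathcal S\subset L^2(J)$ be the space of functions that are constant on each block and zero off the blocks. A bar denotes orthogonal projection onto $\mathcal S$, and a subscript $j$ on an element of $\mathcal S$ denotes its value on $I_j$.

Define $y\in\mathcal S$ by

$$y_j=\log\{(X_{(i_j)}-X_{(i_{j-1})})/w\},$$

with $y_j=0$ in case of a tie. For real $c$ and $K\in\mathcal S$, put

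$$D(c,K)=\min\{n,\ \exp(c+\langle K,y\rangle)\}.$$

The Lemma at the end of Section 3 supplies an explicit interpolation operator $A:\mathcal S\to L^2(J)$. Its adjoint turns any kernel $K^\circ\in L^2(J)$ into weights $A^*K^\circ\in\mathcal S$.

## 3. Results

We begin with the risk expansion.

**Theorem 1.** *Let $\mathcal G$ be compact in $C^1(J)$ and let (5) hold. Let $n^{-1/2}\le s_n=O(n^{-\alpha})$ for some $\alpha>0$. Suppose that $c=c_n$ and $K=K_n\in\mathcal S$ satisfy*

$$\|K\|^2/n+\sup_{\mathcal G}B(g)^2=O(s_n^2),$$

*and that $K/(s_n\sqrt n)\to0$ weakly in $L^2(J)$. Then, uniformly in $F\in\mathcal F$,*

$$R(D(c,K),F)=\|K\|^2/n+B(g)^2+o(s_n^2).$$

To compare this with Babu's theorem, let $h$ be his weight function and put $H(t)=\int_t^\infty h$ for $t\ge0$. Then $H$ is a polynomial times $e^{-t}$, with

$$\int_0^\infty H=1,\qquad \int_0^\infty t^jH(t)\,dt=0\quad(1\le j<k),\qquad \int_0^\infty H^2=\sigma^2 .$$

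Under his smoothness and positivity assumptions, $g\in C^{k-1}(J)$ when $J$ is small enough. Fix $x>0$ and put $b=xn^{-1/(2k-1)}$. Let $K^\circ(u)=b^{-1}H((u-p)/b)$ for $0\le u-p\le b\log n$, and $K^\circ=0$ elsewhere. Take $K=\overline{K^\circ}$ and $c=0$.

Since $w/b\to0$, we have $\|K\|^2\sim\sigma^2/b$. Taylor's formula gives $B(g)=o(b^{k-1})+O(w)=o(n^{-\beta})$. The weak convergence holds because the support of $K$ shrinks to $p$. So, whatever the tails of $F$,

$$n^{2\beta}R(D(0,K),F)\to\sigma^2/x .$$

At $x=1$ this is Babu's limit. As $x$ is arbitrary, no positive constant is best at a fixed $F$; compare Brown, Low and Zhao (1997). We therefore measure efficiency uniformly over a class. The next theorem is the main result.

**Theorem 2.** *Let $\mathcal G$ be a compact convex subset of $C^1(J)$ satisfying $(H)$. Then*

$$R_n=(1+o(1))\,r_n .$$

*Further, for any $\ell$ satisfying (5), some estimator $D(c,K)$ has maximum risk at most $(1+o(1))a_n\le(1.25+o(1))R_n$.*

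**Remark.** No symmetry or scaling property of $\mathcal G$ is assumed. One may impose a decreasing density ($g'\ge0$) or an increasing hazard rate ($g'(u)\le1/(1-u)$), or use a convex class around a given $g$, as long as compactness and $(H)$ hold. For a Hölder ball of order $s>1$, $a_n$ has the familiar order $n^{-2s/(2s+1)}$. We have no closed form for $r_n$ in that case, but we do in the following two.

**Theorem 3.** (a) *Let $\rho>1$ and $M_0>0$. Let $\mathcal G$ consist of the functions that are real on $J$, and analytic and bounded by $M_0$ inside the ellipse with foci $p_0,p_1$ and sum of semi-axes $\rho|J|/2$. Then*

$$R_n\sim\frac{1}{2\pi\sqrt{(p-p_0)(p_1-p)}\,\log\rho}\cdot\frac{\log n}{n}.$$

(b) *Let $\gamma>1$, $L>0$, $M_0>0$, and $\mathcal G=\{g:\|g^{(j)}\|_\infty\le M_0L^j(j!)^\gamma\text{ for all }j\ge0\}$. Then*

$$R_n\sim\frac{L}{\pi n}\Big(\frac{\log n}{2\gamma}\Big)^\gamma .$$

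*In both cases an estimator $D(0,K)$ has maximum risk $(1+o(1))R_n$.*

**Theorem 4.** (a) *If $\mathcal G$ consists of the constants in $[-1,1]$, so that $(H)$ fails, then $\limsup R_n/r_n\le1-|J|$.*

(b) *For every $\Lambda>0$ there is a convex class $\mathcal G$, bounded in $C^1(J)$, compact in $C(J)$ and satisfying $(H)$, for which $\limsup R_n/r_n\ge\Lambda$.*

For the proofs, represent the order statistics as $X_{(i)}=F^{-1}(U_{(i)})$ with $U_{(i)}=S_i/S_{n+1}$, where the $S_i$ are partial sums of independent standard exponential variables. The variables $G_j=S_{i_j}-S_{i_{j-1}}$ are independent and gamma distributed with shape $\ell$. Let

$$\Omega=\{p_0\le U_{(i_0)},\ U_{(i_m)}\le p_1\}.$$

We need seven preliminary facts. In P5 and P6, $\mathcal G$ is as in Theorem 2.

**P1.** Hoeffding's inequality gives $P(\Omega^c)\le2\exp(-2n^{1/5})$. The usual beta and gamma moment bounds give

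$$|U_{(i)}-i/n|_\nu+|\log(S_{n+1}/n)|_\nu\ll\tau,\qquad |U_{(i_j)}-U_{(i_{j-1})}|_\nu\ll w,$$

$$|U_{(i)}-U_{(i')}-(i-i')/n|_2^2\ll|i-i'|/n^2,$$

$$|\log(G_j/\ell)|_\nu\ll\ell^{-1/2},\qquad|\log(G_j/\ell)-(G_j/\ell-1)|_2\ll\ell^{-1}.$$

Define $\xi\in\mathcal S$ by $\xi_j=\log(G_j/\ell)-E\log(G_j/\ell)$. Then $|E\log(G_j/\ell)|\ll1/\ell\le\tau$ and $E\xi_j^2\sim1/\ell$.

The relative entropy of $(G_j-\ell)/\sqrt\ell$ with respect to $N(0,1)$ is

$$\tfrac12\log(2\pi e\ell)-\ell-\log\Gamma(\ell)-(1-\ell)\Gamma'(\ell)/\Gamma(\ell),$$

which is $O(1/\ell)$ by Stirling's formula. By Talagrand (1996), the squared quadratic transport distance to $N(0,1)$ is at most twice the relative entropy. The quantile coupling therefore gives independent standard normal variables $Z'_j$ with $|\xi_j-\ell^{-1/2}Z'_j|_2\ll1/\ell$. Hence $Z=\sum_jZ_j'w^{-1/2}1_{I_j}$ is a standard Gaussian vector in $\mathcal S$, and

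$$E\|\xi-\tau Z\|\ll1/\ell . \tag{6}$$

**P2.** There are random $v,\Delta\in\mathcal S$ such that, on $\Omega$,

$$y=\bar g+\xi+\tau v+\Delta , \tag{7}$$

where, for every $\nu$,

$$\max_j|\Delta_j|_\nu=o(\tau),\qquad\max_j|v_j|_\nu\ll1,\qquad |v_i-v_j|_2\ll\mu(|x_i-x_j|)+|x_i-x_j|^{1/2}. \tag{8}$$

To see this, let $d_j$ and $x_j'$ be the length and midpoint of $I_j'=[U_{(i_{j-1})},U_{(i_j)}]$. On $\Omega$, (1) gives

$$y_j=\log\Big(d_j^{-1}\int_{I_j'}e^g\Big)+\log(G_j/\ell)-\log(S_{n+1}/n).$$

The first term differs from the mean of $g$ over $I'_j$ by $O(d_j^2)$, and hence from $g(x_j')$ by $O(d_j\mu(d_j))$. With $e_j=|x_j'-x_j|$, we also have

$$g(x_j')=\bar g_j+g'(x_j)(x_j'-x_j)+O\big(e_j\mu(e_j)+w\mu(w)\big).$$

Put

$$\tau v_j=g'(x_j)(x_j'-x_j)+E\log(G_1/\ell)-\log(S_{n+1}/n).$$

Define $\Delta$ by (7) on $\Omega$, and put $\Delta=0$ off $\Omega$. Since $d_j/w$ and $e_j/w$ have bounded moments of every order, $|\Delta_j|_\nu\ll w\mu(w)=o(\tau)$. The bounds on $v$ follow from P1.

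**P3.** The function $v$ has the following two properties.

(a) If $K_n$ is nonrandom and tends weakly to zero, then $E\langle K_n,v\rangle^2\to0$.

(b) If orthogonal projections $\Pi_N$ increase to $\Pi$, then $\lim_N\limsup_n\sup_FE\|(\Pi-\Pi_N)v\|^2=0$.

Indeed, let $\Pi'$ be the operator that averages over $t$ equal cells of $J$. By (8), for large $n$,

$$E\|v-\Pi'v\|^2\ll\mu(2/t)^2+1/t+\eta .$$

For fixed $t$, both assertions hold with $\Pi'v$ in place of $v$, because $\Pi'$ has finite rank and $E\|v\|^2\ll1$. Now let $t\to\infty$.

**P4.** Let $s_n$ be as in Theorem 1. Suppose that $\zeta=\hat\theta-g(p)$ satisfies $|\zeta1_\Omega|_\nu=O(s_n)$ for every $\nu$. Then

$$R(\min\{n,e^{\hat\theta}\},F)=E\zeta^21_\Omega+o(s_n^2).$$

For on $\Omega\cap\{|\zeta|\le s_n^{1/2}\}$ the loss is $(1+o(1))\zeta^2$. By P1 and Markov's inequality, the complement has probability smaller than any power of $1/n$. The loss is always $O(n^2)$, and the contribution of the complement to $E\zeta^21_\Omega$ is negligible by the Cauchy–Schwarz inequality.

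**P5.** For $C>0$ put $\mathcal L(x)=\min\{x^2,4C^2r_n\}$. Let $\hat\theta$ be the point of $[\theta_0-C\sqrt{r_n},\theta_0+C\sqrt{r_n}]$ nearest to $\theta_1$. Then, for every $\theta$,

$$(\hat\theta-\theta)^2\le\mathcal L(\theta_1-\theta)+4(\theta_0-\theta)^4/(C^2r_n).$$

If $\theta$ lies in the interval, the first term suffices. Otherwise $|\hat\theta-\theta|\le2|\theta_0-\theta|$, and the second term suffices. Note also that $\mathcal L$ has Lipschitz constant $4C\sqrt{r_n}$.

**P6.** Let $g_1,g_2,\dots$ be dense in $\mathcal G$, and put $g_*=\sum2^{-i}g_i\in\mathcal G$. Let $\Pi_N$ be the orthogonal projection onto $\mathcal V_N=\operatorname{span}\{g_i-g_1:i\le N\}$. These projections increase to the projection $\Pi$ onto the closed span $\mathcal H$ of $\mathcal G-\mathcal G$. In (2), $\Pi Y$ is sufficient.

Perturbing the first $N$ weights $2^{-i}$ shows that $\mathcal G-g_*$ contains a neighbourhood of zero in $\mathcal V_N$. Put $\mathcal G_\lambda=g_*+\lambda(\mathcal G-g_*)$. By convexity, if $0<\lambda<\lambda'$, then

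$$\mathcal G_\lambda+\psi\subset\mathcal G_{\lambda'}\quad\text{for all sufficiently small }\psi\in\mathcal V_N. \tag{9}$$

By translation and scaling, the minimax risk over $\mathcal G_\lambda$ at noise level $\lambda\tau$ is $\lambda^2r_n$.

**P7.** Fix $\lambda>1$. Let $\varphi$ range over the functions on $J$ with Lipschitz constant at most $2M$, $\int_J\varphi=0$ and $\|\varphi\|_\infty\le2n^{-0.3}$. Suppose that we observe $\varphi$ in white noise of level $(\lambda n)^{-1/2}$. Then, without knowing $\varphi$, we can generate $n$ variables whose joint law is uniformly within $o(1)$, in total variation, of a sample from the density $1-\varphi1_J$ on $[0,1]$.

We use the theorem of Nussbaum (1996). Consider densities $f$ on a compact interval that have a common positive lower bound and lie in a Hölder ball of order greater than $1/2$. Then the Le Cam distance between a sample of size $n'$ from $f$ and the observation of $\sqrt f$ at noise level $(4n')^{-1/2}$ tends to zero.

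Apply this to $f=(1-\varphi)/|J|$ with $n'=\lfloor\lambda n|J|\rfloor$. After an affine transformation, the Gaussian observation has drift

$$2-2\sqrt{1-\varphi}=\varphi+O(n^{-0.6})$$

and noise level $(|J|/n')^{1/2}\ge(\lambda n)^{-1/2}$. Since $n^{-0.6}=o(\tau)$, we can generate $n'$ observations from $f$ with error $o(1)$.

Now draw a binomial$(n,|J|)$ number, which is at most $n'$ with probability tending to one. Keep that many observations, complete the sample with uniform points of $[0,1]\setminus J$, and permute at random.

**Proof of Theorem 1.** As $K\in\mathcal S$, we have $\langle K,\bar g\rangle=\langle K,g\rangle$. By (7), the error $c+\langle K,y\rangle-g(p)$ coincides on $\Omega$ with

$$\zeta=B(g)+\langle K,\xi\rangle+\tau\langle K,v\rangle+\langle K,\Delta\rangle .$$

The second term is a sum of independent centred variables. Its variance is $w\|K\|^2E\xi_1^2=(1+o(1))\|K\|^2/n$. By the Marcinkiewicz–Zygmund inequality, $|\langle K,\xi\rangle|_\nu\ll\tau\|K\|$. Together with (8), this gives

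$$|\zeta|_\nu=O(s_n)\quad\text{for every }\nu. \tag{10}$$

The last two terms of $\zeta$ are $o(s_n)$ in $|\cdot|_2$, by P3(a) and (8) respectively. Therefore $E\zeta^2=\|K\|^2/n+B(g)^2+o(s_n^2)$. By (10) and P1 the same is true of $E\zeta^21_\Omega$, and P4 completes the proof. ∎

**Proof of Theorem 2.** There are three steps.

*Step 1: the estimator $D$.* Let $c+\int K^\circ dY$ have maximum risk $(1+o(1))a_n$ in (2). Replacing $K^\circ$ by $\Pi K^\circ$ and adjusting $c$, we may suppose that $K^\circ\in\mathcal H$.

The functions $K^\circ/\sqrt{na_n}$ are bounded in norm, and $na_n\to\infty$. For $g,\tilde g\in\mathcal G$, the bound on the bias shows that $\langle K^\circ,g-\tilde g\rangle$ is bounded. Hence $K^\circ/\sqrt{na_n}\to0$ weakly.

Put $K=A^*K^\circ$, so that $\langle K,\psi\rangle=\langle K^\circ,A\bar\psi\rangle$ for every $\psi$. By the Lemma,

$$\|K\|\le(1+o(1))\|K^\circ\|,\qquad\sup_{\mathcal G}|\langle K-K^\circ,g\rangle|=o(\tau\|K^\circ\|),$$

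and $K/\sqrt{na_n}\to0$ weakly. Theorem 1 with $s_n^2=a_n$ shows that $D(c,K)$ has maximum risk at most $(1+o(1))a_n$. Moreover, by (3) and (10), $\theta_0=c+\langle K,y\rangle$ satisfies

$$|(\theta_0-g(p))1_\Omega|_\nu\ll\sqrt{r_n}\quad\text{for every }\nu. \tag{11}$$

*Step 2: the upper bound.* Take $\ell$ in (5) with $\ell/\sqrt n\to\infty$. Fix $\lambda>1$, $C>0$ and $\varepsilon>0$. The constants $N$ and $\Lambda$ will be chosen below.

Generate three centred Gaussian elements, independent of one another and of the sample: a linear process $W_1$ with covariance $\lambda I-AA^*$, a linear process $W_2$ with covariance $(\lambda^2-\lambda)I$, and a standard Gaussian vector $V$ in $\mathcal V_N$. The first covariance is positive for large $n$, by the Lemma. Form

$$Y'=\Pi(Ay+\tau W_1+\tau W_2)+\tau\Lambda V .$$

We compare this with

$$Y''=\Pi(g+\tau\Lambda V)+\tau\Pi(AZ+W_1+W_2),$$

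where $Z$ is as in P1. The process $AZ+W_1+W_2$ has covariance $\lambda^2I$ and is independent of $V$. So, given $V$, $Y''$ is the projection of an observation of $g+\tau\Lambda V$ at noise level $\lambda\tau$.

By (7), on $\Omega$ we have $Y'=Y''+\tau\Pi_Nv+\Delta'$, where

$$\Delta'=\Pi\{(A\bar g-g)+A(\xi-\tau Z)+A\Delta+\tau(Av-v)\}+\tau(\Pi-\Pi_N)v .$$

The expression in braces has expected norm $o(\tau)$, by (6), (8) and the Lemma.

Condition on the exponential variables and on $W_1$. Then $\Delta'$ is a fixed shift of $\tau\Pi W_2$, and $\tau\Pi_Nv$ is a fixed shift of $\tau\Lambda V$. A shift by $\psi$ changes a standard Gaussian law by at most $\|\psi\|$ in total variation. So the total variation distance between the laws of $Y'$ and $Y''$ is at most

$$P(\Omega^c)+\frac{E\|\Delta'\|}{\tau\sqrt{\lambda^2-\lambda}}+\frac{E\|v\|}{\Lambda}.$$

By P3(b) and (8), we can fix $N$ and $\Lambda$ so that this is at most $\varepsilon$ for all large $n$ and all $F\in\mathcal F$.

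By P6 there is a rule $d$, depending only on the projected observation, with maximum risk $(\lambda^2+o(1))r_n$ over $\mathcal G_\lambda$ at noise level $\lambda\tau$. By (9), $g+\tau\Lambda V\in\mathcal G_\lambda$ with probability tending to one. By $(H)$, $\tau\Lambda V(p)=o_P(\sqrt{r_n})$. Since $\mathcal L$ is bounded by $4C^2r_n$ and has Lipschitz constant $4C\sqrt{r_n}$, it follows that

$$E\mathcal L(d(Y')-g(p))\le(\lambda^2+4C^2\varepsilon+o(1))r_n .$$

Define $\hat\theta$ as in P5, with $\theta_1=d(Y')$ and with $\theta_0$ from Step 1. By (11),

$$E(\hat\theta-g(p))^21_\Omega\le\big(\lambda^2+4C^2\varepsilon+O(C^{-2})+o(1)\big)r_n .$$

As $|\hat\theta-\theta_0|\le C\sqrt{r_n}$, P4 gives the same bound for the risk of $\min\{n,e^{\hat\theta}\}$. Taking the conditional expectation given the sample removes the randomization without increasing the risk. Let $\varepsilon\to0$, then $C\to\infty$, then $\lambda\to1$. We obtain $\limsup R_n/r_n\le1$.

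*Step 3: the lower bound.* Fix $\lambda>1$, $C>0$ and $0<\varepsilon<1$. Consider the Gaussian problem over $\mathcal G_{1/\lambda}$ at noise level $\tau/\lambda$, whose minimax risk is $r_n/\lambda^2$. It has an affine estimator with mean square error at most $a_n$. The error of that estimator is normal, so its fourth moment is at most $3a_n^2\le5r_n^2$. By P5, the minimax risk for the loss $\mathcal L$ is at least $(\lambda^{-2}-20C^{-2})r_n$.

The model is dominated, the loss is continuous, and estimates may be confined to $[-M,M]$. So the minimax theorem (Le Cam, 1986, Chapter 2) provides a finitely supported prior on $\mathcal G_{1/\lambda}$ under which every randomized estimator satisfies

$$E\mathcal L(\hat\theta-g(p))\ge(\lambda^{-2}-21C^{-2})r_n . \tag{12}$$

Draw $g$ from this prior. Given $g$, let $Y_1$ and $Y_2$ be independent observations of $g$ at noise levels

$$\tau_1=(\lambda n)^{-1/2},\qquad\tau_2=((\lambda^2-\lambda)n)^{-1/2}.$$

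A weighted mean of the two is sufficient and has noise level $\tau/\lambda$. Thus (12) applies to estimators based on $(Y_1,Y_2)$.

Draw $g_0$ from the posterior distribution given $Y_2$ alone. The pairs $(g,Y_2)$ and $(g_0,Y_2)$ have the same law. Therefore

$$g-g_0=\tau_2(W'-W''), \tag{13}$$

where each of $W'=(Y_2-g_0)/\tau_2$ and $W''=(Y_2-g)/\tau_2$ is a standard white noise. Put

$$\varphi=(\Pi-\Pi_N)(g-g_0),\qquad\tilde g=g_0+\varphi=g-\Pi_N(g-g_0).$$

We claim that $N$ can be fixed so that, for all large $n$, the event

$$\tilde g\in\mathcal G,\quad|\tilde g(p)-g(p)|\le\varepsilon\sqrt{r_n},\quad\|\varphi\|_\infty\le n^{-0.3},\quad\sup_{u\in J}\Big|\int_{p_0}^u\varphi\Big|\le\varepsilon\tau \tag{14}$$

has probability at least $1-\varepsilon$.

For the last condition, consider the Gaussian processes $u\mapsto W((\Pi-\Pi_N)1_{[p_0,u]})$. Their increments have variance at most $|u-u'|$, so they are tight in $C(J)$ by Kolmogorov's criterion. Their variances tend to zero as $N\to\infty$, so they tend uniformly to zero in probability. In view of (13), this determines $N$.

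For this $N$, (13) gives $\Pi_N(g-g_0)=O_P(\tau)$ in any norm on $\mathcal V_N$. The first two conditions then follow from (9) and $(H)$.

For the third condition, divide $J$ into $\lceil n^{1/3}\rceil$ equal cells. By (13), the largest absolute cell mean of $g-g_0$ is $O_P(n^{-1/3}\sqrt{\log n})$. Since $g-g_0$ has Lipschitz constant at most $2M$, the same bound holds for $\|g-g_0\|_\infty$, and hence for $\|\varphi\|_\infty$. This proves the claim.

Suppose now that (14) holds and that $n$ is large. The implied constants below do not depend on $N$ or $\varepsilon$. Note that $\varphi=\tilde g-g_0$ has Lipschitz constant at most $2M$ on $J$.

Extend $g_0$ continuously to $[0,1]$ by constants. Extend $\varphi$ by zero on $[0,p_0)$ and by a constant $c_0$ on $(p_1,1]$. Put

$$Q_0(u)=\int_{p_0}^ue^{g_0},\qquad\tilde Q(u)=\int_{p_0}^ue^{g_0+\varphi}.$$

For $u\in J$, integration by parts and (14) give

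$$|\tilde Q(u)-Q_0(u)|\le\Big|\int_{p_0}^ue^{g_0}\varphi\Big|+O(n^{-0.6})\ll\varepsilon\tau .$$

So we can choose $c_0=O(\varepsilon\tau)$ to make $\tilde Q(1)=Q_0(1)$, and then $|\tilde Q-Q_0|\ll\varepsilon\tau$ on all of $[0,1]$. The distribution $\tilde F$ with quantile function $\tilde Q$ belongs to $\mathcal F$ and corresponds to $\tilde g$.

The map $\Psi=\tilde Q^{-1}\circ Q_0$ is a distribution function on $[0,1]$, and $Q_0$ carries a sample from $\Psi$ to a sample from $\tilde F$. We have $|\Psi(u)-u|\ll\varepsilon\tau$ and, almost everywhere,

$$\Psi'(u)=\exp\{g_0(u)-g_0(\Psi(u))-\varphi(\Psi(u))\}.$$

On $J$, let $\varphi^\circ$ be $\varphi$ minus its mean over $J$. That mean is $O(\varepsilon\tau)$. It follows that

$$\Psi'=1-\varphi^\circ1_J+O(\varepsilon\tau),$$

except within distance $O(\varepsilon\tau)$ of $p_0$ or $p_1$, where the error is $O(n^{-0.3})$. Hence

$$\int_0^1\big(\Psi'-1+\varphi^\circ1_J\big)^2\ll\varepsilon^2\tau^2+\varepsilon\tau n^{-0.6}\ll\varepsilon^2/n .$$

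As $1-\varphi^\circ1_J\ge1/2$, the squared Hellinger distance between the two densities is $O(\varepsilon^2/n)$. Their samples of size $n$ are therefore within $O(\varepsilon)$ in total variation.

Let $T$ be any estimator of $q(p)$. We may assume that $T\ge e^{-M}$. From $T$ we build an estimator in the Gaussian problem.

Add to $(I-\Pi_N)(Y_1-g_0)$ fresh noise of level $\tau_1$ in $\mathcal V_N$. Given $(g,g_0,Y_2)$, the result is an observation of $\varphi$ at noise level $\tau_1$. On (14), it is within $O(\varepsilon)$ in total variation of an observation of $\varphi^\circ$. Apply the procedure of P7, and then apply $Q_0$ to each point. On (14), the output is within $O(\varepsilon)+o(1)$ of a sample from $\tilde F$. Let $\hat\theta$ be $\log T$ evaluated at this output. The construction uses only $Y_1$, $Y_2$ and randomization.

For $t>0$ and all real $x$, we have $\min\{x^2,t^2\}\le e^{2t}(e^x-1)^2$. Use this with $t=2C\sqrt{r_n}\to0$, together with (14) and the bounds on $\mathcal L$. We get

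$$E\mathcal L(\hat\theta-g(p))\le(1+o(1))\sup_{\mathcal F}R(T,F)+(C'\varepsilon+o(1))r_n ,$$

where $C'$ does not depend on $\varepsilon$, and no error term depends on $T$. By (12),

$$\liminf R_n/r_n\ge\lambda^{-2}-21C^{-2}-C'\varepsilon .$$

Let $\varepsilon\to0$, then $C\to\infty$, then $\lambda\to1$. With Steps 1 and 2 and (3), this proves the theorem. ∎

**Proof of Theorem 3.** Both classes are convex, symmetric and compact in $C^1(J)$. Each contains a positive multiple of every polynomial, so $(H)$ holds and $\mathcal H=L^2(J)$. By Theorem 2 and Step 1 of its proof, it suffices to give a kernel $K^\circ$ with the stated risk in (2), and a matching lower bound for $r_n$.

(a) Let $P_j$ be the orthonormal Legendre polynomials on $J$, and put $K_N=\sum_{j\le N}P_j(p)P_j$. Laplace's asymptotic formula (Szegő, 1975, Section 8.21) gives

$$\|K_N\|^2=K_N(p)\sim\kappa N,\qquad\kappa=\pi^{-1}\{(p-p_0)(p_1-p)\}^{-1/2}.$$

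We use three classical facts (DeVore and Lorentz, 1993). Each $g\in\mathcal G$ is uniformly within $O(\rho^{-N})$ of a polynomial of degree at most $N$ on $J$. A polynomial $P$ of degree at most $N$ satisfies $\|P\|_\infty\ll N\|P\|$ on $J$. Inside the ellipse it is bounded by $\rho^N\|P\|_\infty$.

Since $K_N$ reproduces such polynomials at $p$, its bias is $O(\|K_N\|\rho^{-N})$. Take $K^\circ=K_N$ with

$$N=\lceil(\log n+2\log\log n)/(2\log\rho)\rceil .$$

The squared bias is then negligible, and the risk is $(1+o(1))\kappa N/n$, as required.

For the lower bound, take $N=\lfloor(1-\varepsilon)\log n/(2\log\rho)\rfloor$ and $g_n=\tau(\log n)K_N/\|K_N\|$. Inside the ellipse, $|g_n|\ll n^{-\varepsilon/2}\log^2n$, so $g_n\in\mathcal G$ for large $n$. By (4), $r_n\ge(1+o(1))\kappa N/n$. Let $\varepsilon\to0$.

(b) Put $\Theta(x)=\sup_j(x/L)^j/(j!)^\gamma$ and $\omega_n=L(\log n/(2\gamma))^\gamma$. Stirling's formula gives $\log\Theta(x)\sim\gamma(x/L)^{1/\gamma}$, so $\log\Theta(\omega_n)\sim\frac12\log n$.

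Let $\chi$ be a cutoff function supported in $J$, of Gevrey order strictly between $1$ and $\gamma$, with $0\le\chi\le1$ and $\chi(p)=1$. Then $\|\chi^{(j)}\|_\infty\ll(L/2)^j(j!)^\gamma$, uniformly in $j$. Leibniz's rule gives $\|(\chi g)^{(j)}\|_\infty\ll L^j(j!)^\gamma$. Hence the Fourier transform of $\chi g$ at $x$ is $O(1/\Theta(|x|))$.

Take $\omega=(1+\varepsilon)\omega_n$ and

$$K^\circ(u)=\chi(u)\,\frac{\sin\omega(u-p)}{\pi(u-p)} .$$

Then $\|K^\circ\|^2\le\omega/\pi$. By Fourier inversion the bias is $O(\int_\omega^\infty dx/\Theta(x))=o(\tau)$. Letting $\varepsilon$ tend to zero slowly gives risk at most $(1+o(1))\omega_n/(\pi n)$.

For the lower bound, take $\omega=(1-\varepsilon)\omega_n$ and

$$g_n(u)=\frac{M_0}{\Theta(\omega)}\,\frac{\sin\omega(u-p)}{\omega(u-p)} .$$

Since $|g_n^{(j)}|\le M_0\omega^j/\Theta(\omega)$, we have $g_n\in\mathcal G$. Also $n\|g_n\|^2\to\infty$ and $g_n(p)^2/\|g_n\|^2\ge\omega/\pi$. Apply (4) and let $\varepsilon\to0$. ∎

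**Proof of Theorem 4.** (a) By (4), $r_n\ge(1+o(1))/(n|J|)$. Consider the estimator $\min\{n,(X_{(i_m)}-X_{(i_0)})/(mw)\}$. On $\Omega$, for large $n$, it equals $q(p)(U_{(i_m)}-U_{(i_0)})/(mw)$. By P1 and the beta variance formula, its risk is $(1+o(1))(1-|J|)/(n|J|)$.

(b) Fix $p'\in(p_0,p)$ and $L>0$. Put $I=[p_0,p']$ and $\omega_k=2\pi4^k/|I|$. For $k\ge1$ define, on $[0,1]$,

$$h_k(u)=L\omega_k^{-1}\{1-\cos\omega_k(u-p_0)\}^2\,1_I(u).$$

These functions are three times continuously differentiable. On $I$,

$$h_k'(u)=L\{2\sin\omega_k(u-p_0)-\sin2\omega_k(u-p_0)\}.$$

So the $h_k'$ are uniformly bounded, orthogonal to each other, and orthogonal to every $h_j$. They have the common squared norm $D_0=5L^2|I|/2$.

Choose smooth $z_k$ supported in $(p',p_1)$ with $\int z_k=0$, $\|z_k\|\le1$ and $z_k(p)=2^k$. Put $\psi_k=h_k'+z_k$, and define on $J$

$$\mathcal G=\Big\{\sum\alpha_kh_k+\sum\alpha_k'\theta_k\psi_k:\ \sum|\alpha_k|\le1,\ \sum|\alpha'_k|\le1\Big\}.$$

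The numbers $\theta_k>0$ will satisfy $\theta_k\|\psi_k\|_{C^1}\le2^{-k}$. The class is then convex and bounded in $C^1(J)$. It is compact in $C(J)$ because $h_k$ and $\theta_k\psi_k$ tend uniformly to zero. It satisfies $(H)$ because $\psi_k(p)/\|\psi_k\|\to\infty$.

Let $e_0$ and $e_1$ be smooth functions with integral $1$, supported in $(0,p_0)$ and $(p_1,1)$ respectively. Fix $k$. For small $\theta$, put

$$g_\theta=h_k+\theta(\psi_k+e_0)+t(\theta)e_1,\qquad Q_\theta(u)=\int_0^ue^{g_\theta},$$

where $t(0)=0$ and $t(\theta)$ is determined by $Q_\theta(1)=Q_0(1)$. By the implicit function theorem, $t$ is smooth and $t'(0)=-1$.

The distributions $F_\theta=Q_\theta^{-1}$ belong to $\mathcal F$ when $|\theta|\le\theta_k$. They have a common support. On it, their densities $\exp\{-g_\theta(F_\theta(x))\}$ are positive and continuously differentiable in $(\theta,x)$.

At $\theta=0$ and for $u\in I$, we have $\partial_\theta Q_\theta(u)=e^{h_k(u)}$, and hence $\partial_\theta F_\theta(Q_0(u))=-1$. Since $h_k'$ vanishes off $I$, the score at $Q_0(u)$ is, for every $u$,

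$$-(\psi_k+e_0-e_1)(u)+h_k'(u)=-(z_k+e_0-e_1)(u).$$

The Fisher information is therefore at most $\mathcal I=1+\int_0^1(e_0^2+e_1^2)$, which does not depend on $k$ or $L$. The quantity to be estimated is $\exp(2^k\theta)$. By the local asymptotic minimax theorem (Hájek, 1972), the minimax risk in this family is at least $4^k/(2\mathcal In)$ for all large $n$.

Choose $\theta_1,n_1,\theta_2,n_2,\dots$ in turn. Take $n_k$ increasing and so large that the last bound holds at $n=n_k$. Take $\theta_j$ so small that, in addition to the earlier requirement, $4^j\theta_j^2\le1/(D_0n_k)$ for all $k<j$.

In (2), use the kernel $K=D_0^{-1}\sum_{j\le k}2^jh_j'$. It is unbiased on every $h_j$ and on $\psi_1,\dots,\psi_k$, and it is orthogonal to $\psi_j$ for $j>k$. Its squared bias on $\mathcal G$ is thus at most $1/(D_0n_k)$, while $\|K\|^2\le\frac43\,4^k/D_0$. Consequently

$$r_{n_k}\le\frac{2\cdot4^k}{D_0n_k},\qquad\frac{R_{n_k}}{r_{n_k}}\ge\frac{D_0}{4\mathcal I}.$$

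The last quantity exceeds $\Lambda$ when $L$ is large. ∎

It remains to construct the operator $A$ of Section 2.

**Lemma.** *Let $\mathcal G$ be compact in $C^1(J)$ and let (5) hold. There is a linear operator $A:\mathcal S\to L^2(J)$, depending only on $n$, $\ell$ and $J$, such that*

(i) *$\|A\|\le1+o(1)$;*

(ii) *$\sup_{\mathcal G}\|A\bar g-g\|=o(\tau)$, and $\|A\bar\psi-\psi\|\to0$ for each continuous $\psi$;*

(iii) *$E\|Av-v\|^2\to0$ for the function $v$ of P2.*

**Proof.** Put $m'=\lceil n^{-1/3}/w\rceil$. For $s\in\mathcal S$, let $As$ interpolate the points $(x_j,s_j)$ linearly on $[x_1,x_m]$. On $[p_0,x_1)$ let it equal the mean of the first $m'$ values $s_j$. On $(x_m,p_1]$ let it equal the mean of the last $m'$. These two end pieces have length $O(\eta)$.

By convexity, $\int_{x_1}^{x_m}(As)^2\le w\sum s_j^2=\|s\|^2$. By the Cauchy–Schwarz inequality, the end pieces contribute

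$$O\big(\eta\|s\|^2/(m'w)\big)=O(n^{-1/15})\|s\|^2 .$$

This proves (i).

For $g\in\mathcal G$, we have $|A\bar g-g|\ll w\mu(w)$ on $[x_1,x_m]$ and $|A\bar g-g|\ll n^{-1/3}$ on the end pieces. Thus

$$\|A\bar g-g\|\ll w\mu(w)+n^{-8/15}=o(\tau).$$

The second part of (ii) follows from uniform continuity.

Finally, by (8), $|Av(u)-v(u)|_2\ll\mu(w)+w^{1/2}$ on $[x_1,x_m]$, and this quantity is bounded on the end pieces. Integration gives (iii). ∎
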